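\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,bm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newenvironment{proof}{\par\noindent{\em Proof.} }{\hfill$\square$\par\medskip}
\def\A{\mathbf{A}} \def\B{\mathbf{B}} \def\D{\mathbf{D}} \def\F{\mathbf{F}}
\def\G{\mathbf{G}} \def\I{\mathbf{I}} \def\J{\mathbf{J}} \def\P{\mathbf{P}}
\def\Q{\mathbf{Q}} \def\S{\mathbf{S}} \def\U{\mathbf{U}} \def\W{\mathbf{W}}
\def\X{\mathbf{X}} \def\Z{\mathbf{Z}} \def\Xh{\widehat{\mathbf{X}}}
\def\Xt{\mathbf{X}_{\rm tr}} \def\Xc{\mathbf{X}_{\rm cy}}
\def\Ut{U_{\rm tr}} \def\Uc{U_{\rm cy}}
\def\u{\bm{u}} \def\v{\bm{v}} \def\q{\bm{q}} \def\n{\bm{n}} \def\y{\bm{y}}
\def\one{\mathbf{1}} \def\AA{\mathcal{A}} \def\TT{\mathcal{T}} \def\HH{\mathcal{H}}
\def\LL{\mathcal{L}} \def\RRR{\mathbb{R}} \def\col{\operatorname{col}}
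\def\eps{\epsilon} \def\Ot{\widetilde{O}}

\begin{document}

\title{Limits of Alternating Minimization for Pairwise Comparison Matrices with Non-transitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-transitive pairwise comparisons can be modeled by a rank-$2r$ matrix $\S\Q^\top-\Q\S^\top$. Li and Wakin fit a time-varying version of this model by alternating minimization and leave its convergence open. For unstructured low-rank matrices, the known contraction factors do not depend on the condition number $\kappa$. We show that this fails here when each least-squares subproblem, which is always singular, is given its minimum-norm solution. We construct an incoherent rank-four matrix with the following property. For any fixed sampling rate, any large fixed $\kappa$ and sufficiently many items, the method run on noiseless samples from a Gaussian start settles, with probability close to one, next to a transitive matrix. It then misses the cyclic component for $\Omega(\kappa^2\log\kappa)$ iterations. With orthonormalized factors it still needs $\Omega(\kappa)$ iterations. Near the solution, under a restricted isometry condition and with small noise and drift, we prove linear convergence to the noise level with factor $1-c/(r\kappa^2)$, and we show that the exponent of $\kappa$ cannot be lowered. Finally, a small re-factorization step removes $\kappa$ from the local rate and solves the hard instance from the same random start at an absolute linear rate.
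\end{abstract}

\section{Introduction}

A pairwise comparison matrix records, for every two of $N$ items, how strongly one is preferred to the other. If preferences are differences of scores, the matrix is $\bm{s}\one^\top-\one\bm{s}^\top$ and can be completed from few entries~\cite{GL}. Such a matrix is transitive. To allow preference cycles, Yang and Wakin~\cite{YW} use the model $\S\Q^\top-\Q\S^\top$ with $\S,\Q\in\RRR^{N\times r}$, and they adapt an alternating minimization algorithm to the static completion problem, with a performance guarantee. Li and Wakin~\cite{LW}, building on~\cite{XD}, let $\S$ drift and estimate the current matrix by weighted least squares. One of their aims is to detect non-transitivity.

The analysis in~\cite{LW} concerns a global minimizer, whereas the experiments minimize alternately over $\S$ and $\Q$. Extending the convergence theory of~\cite{JNS,Hardt,ZWL} to this procedure is left there as an open problem. That theory treats unstructured products $\A\B^\top$. Given a good start and enough samples, the error contracts by a fixed factor per iteration, and the condition number $\kappa$ enters the sample size but not this factor. This is a main attraction of the method over gradient descent~\cite{TMC}. With complete data, one sweep from almost any start is already exact. For skew-symmetric matrices, Chen, Li and Ma~\cite{CLM} also rule out spurious local minima of a regularized objective. It is therefore natural to expect the same fast convergence.

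However, the skew-symmetric subproblems differ in one respect. Adding $\Q\B$ to $\S$, with $\B$ symmetric, does not change $\S\Q^\top-\Q\S^\top$. Every subproblem is thus singular, and the solution that is picked determines the next subproblem. No rule is specified in~\cite{LW}. We study the usual one, the minimum-norm solution. It is what a pseudo-inverse, conjugate gradients started at zero, or a vanishing ridge penalty returns.

The closest earlier observation that we know of is due to Bauch, Nadler and Zilber~\cite{BNZ}. They take minimum-norm solutions of a related singular problem in unstructured completion, report very slow progress unless consecutive iterates are averaged, and explain this in rank one. The special orbits in our Appendix~\ref{app:full} are orbits of their rank-one problem without averaging, and Theorem~\ref{thm:full}(b) quantifies their observation. The idea that a nearly conserved imbalance between two factors sets the speed of convergence appears, for gradient descent, in~\cite{XDD}. We know of no earlier iteration lower bound for the skew-symmetric program.

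{\bf Contribution.} We answer the question of~\cite{LW} for the minimum-norm rule. For $r=2$, we prove that a randomly started run on noiseless uniform samples needs $\Omega(\kappa^2\log\kappa)$ iterations to leave a transitive approximation of a non-transitive matrix. This holds for every fixed sampling rate when $\kappa$ is large and $N$ is large in terms of $\kappa$. With complete data, $\Omega(\kappa^2)$ iterations are needed for every $N\ge6$ and almost every orthonormal start. For general $r$, under an isometry condition, we prove a local convergence theorem for the noisy time-varying program whose $\kappa^2$ dependence is sharp. We also give a modification of the algorithm whose local rate is free of $\kappa$.

{\bf Organization.} Section~\ref{sec:prob} defines the algorithms and the hard instance. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} illustrates the obstruction, and Section~\ref{sec:conc} lists open questions. The proofs are in the appendices.

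{\bf Notation.} We write $\A\wedge\B\triangleq\A\B^\top-\B\A^\top$. The column space of $\F$ is $\col\F$. The orthogonal projector onto a subspace $V$ is $\P_V$, with $\P_V^\perp=\I-\P_V$ and $\P_\F=\P_{\col\F}$. The spectral norm is $\|\cdot\|$ and the entrywise product is $\circ$. We put
\[
\TT(V)\triangleq\{\Delta=-\Delta^\top:\ \P_V^\perp\Delta\P_V^\perp=0\},
\]
so that $\TT(\F)\triangleq\TT(\col\F)$ is the set of all $\A\wedge\F$. The positive constants $c,C$ may change between occurrences.

\section{Problem Formulation}
\label{sec:prob}

In the model of~\cite{LW}, one observes $\y^t=\AA^t(\X^t)+\bm{z}^t\in\RRR^M$ for $t=1,\dots,T$, where $\X^t=\S^t\wedge\Q$. The target is $\X=\X^T$. Given weights $w_t\ge0$ with sum one, the program minimizes $f(\S\wedge\Q)$ over $\S,\Q\in\RRR^{N\times r}$, where
\begin{equation}
f(\X')\triangleq\frac1p\sum_{t=1}^Tw_t\|\AA^t(\X')-\y^t\|_2^2,\qquad
\langle\Delta,\Delta'\rangle_w\triangleq\frac1p\sum_{t=1}^Tw_t\langle\AA^t(\Delta),\AA^t(\Delta')\rangle .
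\label{eq:f}
\end{equation}
The associated seminorm is $\|\cdot\|_w$. A {\em uniform sampling ensemble} reads $M$ independent uniformly chosen entries, and then $p=M/N^2$. For other operators $p$ is any normalization. By {\em complete data} we mean $f(\X')=\|\X'-\X\|_F^2$.

\begin{Definition}\label{def:alg}
Start from $\Q_0$. Odd half-steps replace $\S$, and even half-steps replace $\Q$, by the minimizer of $f(\S\wedge\Q)$ of least Frobenius norm. Let $\Xh_k=\S_k\wedge\Q_k$ be the estimate after $k$ half-steps. We call this algorithm AM, and we consider two variants.
\begin{itemize}
\item AM-O replaces the fixed factor by an orthonormal basis of its column space before each half-step.
\item AM-R inserts the following step after each even half-step. Minimize $f$ over the skew-symmetric matrices with columns in $\col[\S,\Q]$, and write the result in any way as $\S\wedge\Q$ with $\Q^\top\Q=\I$ and $\S^\top\Q=0$.
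\end{itemize}
\end{Definition}

The extra minimization in AM-R has at most $r(2r-1)$ unknowns and is the skew-symmetric form of the inner step in~\cite{KMO}. The required factorization exists by Youla's normal form~\cite{Youla}.

For orthonormal $\u_1,\dots,\u_4\in\RRR^N$ and $\kappa\ge1$, let
\begin{equation}
\X=\Xt+\eps\Xc,\qquad \Xt=\u_1\wedge\u_2,\qquad\Xc=\u_3\wedge\u_4,\qquad\eps=1/\kappa .
\label{eq:X}
\end{equation}
This matrix has rank four and condition number $\kappa$. Denote the column spaces of $\X,\Xt,\Xc$ by $U,\Ut,\Uc$.

\begin{Definition}\label{def:inst}
For $N$ divisible by $6$, the {\em two-tier instance} is \eqref{eq:X} with $i$-th entries
\[
(u_{1,i},u_{2,i},u_{3,i},u_{4,i})=N^{-1/2}\left(1,\ (-1)^i,\ \sqrt2\cos\tfrac{2\pi i}3,\ \sqrt2\sin\tfrac{2\pi i}3\right).
\]
\end{Definition}

Here $\Xt$ is transitive and sorts the items into two tiers, while $\Xc$ plays rock--paper--scissors within each tier. The matrix $\X$ is incoherent with the best possible parameter. Any three items of equal parity and distinct residues modulo $3$ form a preference cycle. About $1/18$ of all triples are therefore cyclic, whatever the value of $\kappa$.

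\section{Theoretical Limits and Guarantees}
\label{sec:main}

Our main theorem uses data without noise or drift. This is a special case of the dynamic model, so any convergence theory for that model must respect it.

\begin{Theorem}\label{thm:main}
Fix $p>0$, $T$, the weights and $\delta\in(0,1)$. There are $c,\kappa_0>0$, depending only on $\delta$ and $p/\sum_tw_t^2$, such that the following holds for each fixed $\kappa\ge\kappa_0$ and all sufficiently large $N$ divisible by $6$. Let every $\X^t$ equal the two-tier instance, let $\bm{z}^t=0$, and let the $\AA^t$ be independent uniform sampling ensembles with $M=\lceil pN^2\rceil$. Let $\Q_0\in\RRR^{N\times2}$ be an independent standard Gaussian matrix. Then, with probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] AM satisfies
\begin{align*}
\|\Xh_k-\X\|_F&\ge\kappa^{-1}&&\text{for }1\le k\le c\kappa^2\log\kappa,\\
\|\Xh_k-\Xt\|_F&\le\kappa^{-1-c}&&\text{for }c^{-1}\log\kappa\le k\le c\kappa^2\log\kappa .
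\end{align*}
\item[(b)] AM-O satisfies $\|\Xh_k-\X\|_F\ge\kappa^{-1}$ for $1\le k\le c\kappa$.
\item[(c)] AM-R satisfies $\|\Xh_k-\X\|_F\le N^{-1/3}(1-c_0)^k$ for all $k\ge4$, where $c_0>0$ is absolute.
\end{enumerate}
\end{Theorem}

The proof is given in Appendix~\ref{app:main}. The cyclic component has norm $\sqrt2/\kappa$, so part (a) says that AM appears to converge to a transitive matrix and captures a vanishing share of that component. Part (c) shows that the data are not at fault. Indeed, the slowdown persists when every entry is known.

\begin{Theorem}\label{thm:full}
Consider complete data. In (a) and (b), let $N\ge6$ and $r=2$, and let $\Q_0$ have orthonormal columns. Assume that $\col\Q_0\cap U=\{0\}$ and that the two principal angles between $\col\Q_0$ and $\Ut$ are distinct and less than $\pi/2$. These conditions hold for almost every such $\Q_0$.
\begin{enumerate}
\item[(a)] There is $c>0$, depending on $\Q_0$ and the $\u_i$ but not on $\kappa$, such that for all $\kappa\ge1/c$, AM applied to \eqref{eq:X} satisfies $\|\Xh_k-\X\|_F\ge c/\kappa$ for $1\le k\le c\kappa^2$.
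\item[(b)] AM-O applied to $\Xt$ satisfies $\|\Xh_k-\Xt\|_F/\|\Xt\|_F\sim1/(4k)$ as $k\to\infty$.
\item[(c)] For every $r$, every skew-symmetric $\X$ of rank $2r$ and almost every $\Q_0\in\RRR^{N\times r}$, AM-R gives $\Xh_4=\X$.
\end{enumerate}
\end{Theorem}

The proof is given in Appendix~\ref{app:full}. Taking $\kappa$ of order $\sqrt k$ in (a) shows that the worst-case relative error of AM after $k$ half-steps is $\Omega(k^{-1/2})$, even for six items and no missing data.

We next determine how fast AM converges near the solution. Let $\X$ be any skew-symmetric matrix of rank $2r$, with column space $U$, least nonzero singular value $\lambda$, and $\kappa=\|\X\|/\lambda$. Assume that, for some $K\ge1$,
\begin{equation}
\begin{aligned}
\tfrac12\|\Delta\|_F\le\|\Delta\|_w&\le2\|\Delta\|_F&&\text{for all }\Delta\in\TT(U),\\
\|\Delta\|_w&\le K\|\Delta\|_F&&\text{for all skew-symmetric $\Delta$ of rank at most }4r.
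\end{aligned}
\label{eq:rip}
\end{equation}
These are the usual hypotheses of local analyses in matrix sensing and completion; see~\cite{Recht} for the first one under uniform sampling. Noise and drift enter only through
\[
\nu\triangleq\sqrt r\,\|\J\|,\qquad\J\triangleq\frac1p\sum_{t=1}^Tw_t{\AA^t}^*\big(\y^t-\AA^t(\X)\big).
\]
Up to normalization, $\|\J\|$ is the quantity that controls the global minimizer in~\cite{LW,XD}.

\begin{Theorem}\label{thm:local}
There are absolute constants $c,C$ such that the following statements hold under \eqref{eq:rip}. In (a) and (b), suppose that $\|\Xh_j-\X\|_F+\nu\le c\lambda/K$ for some $j\ge1$.
\begin{enumerate}
\item[(a)] For all $k\ge j$, AM satisfies
\[
\|\Xh_k-\X\|_F^2\le C\left(1-\frac c{r\kappa^2}\right)^{k-j}\|\Xh_j-\X\|_F^2+C\nu^2 .
\]
\item[(b)] AM-R satisfies the same bound with $1-c$ in place of $1-c/(r\kappa^2)$.
\item[(c)] Let $N\ge5$, $r=2$ and $\y^t=\AA^t(\X)$, with $\X$ as in \eqref{eq:X} and $\kappa\ge C$. There is a factorization $\X=\S\wedge\Q$, and there are starts $\Q_0$ arbitrarily close to $\Q$, for which AM satisfies $\|\Xh_k-\X\|_F\ge c\|\Xh_1-\X\|_F>0$ for $1\le k\le c\kappa^2$.
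\end{enumerate}
\end{Theorem}

The proof is given in Appendix~\ref{app:local}. Part (c) shows that the exponent of $\kappa$ in (a) is optimal. It holds for every design satisfying \eqref{eq:rip} and for all weights, so neither more samples nor a start close to the true feature matrix can remove this dependence. When $r=1$ we always have $\kappa=1$, so $r=2$ is the first case in which the slowdown can occur.

\section{An Illustrative Example}
\label{sec:ex}

For any unit vector $\n\perp\Ut$, the factors
\begin{equation}
\S=\tfrac13[\n-2\u_2,\ \u_1],\qquad\Q=[\u_1,\ \u_2+\n]
\label{eq:ex}
\end{equation}
satisfy $\S\wedge\Q=\Xt$. With complete data and $\eps=0$, they form a fixed point of AM. Both factors are well conditioned, and both contain a direction $\n$ that cancels in the product.

To fit $\Xt+\eps\Xc$, the algorithm must rotate $\n$ into $\Uc$. Only $2\eps^2$ of loss remains to be gained, and a minimum-norm half-step that lowers the loss by $h$ moves the factors by $O(\sqrt h)$. By the Cauchy--Schwarz inequality, $k$ half-steps move them by $O(\eps\sqrt k)$, so the rotation takes order $\kappa^2$ half-steps. The main work in the proofs is to show that almost every start acquires such a hidden direction. AM-R discards it by factoring the estimate afresh.

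\section{Conclusions}
\label{sec:conc}

With minimum-norm solves, alternating minimization for non-transitive comparison matrices has local iteration complexity quadratic in the condition number, and from a random start it can return an almost transitive answer for even longer. A re-factorization in dimension $2r$ removes the local dependence.

Several questions remain. We do not prove a matching upper bound from a random start. Theorem~\ref{thm:main} requires a fixed sampling rate, and it would be interesting to reach $M$ of order $N\log N$. Our lower bounds also do not cover a fixed positive ridge penalty or other ways of choosing among minimizers.

\appendix

\section{Preliminaries}
\label{app:pre}

Let $\HH(\F)$ be the space of all $\A$ for which $\A^\top\F$ is skew-symmetric. It is the orthogonal complement of $\{\F\B:\B=\B^\top\}$, so it contains the minimum-norm solution when $\F$ is the fixed factor. Expanding the square gives, for $\A\in\HH(\F)$,
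\begin{equation}
\|\A\wedge\F\|_F^2=2\|\A\F^\top\|_F^2+2\|\A^\top\F\|_F^2\ge\sigma_{\min}(\F)^2\|\A\|_F^2 .
\label{eq:coer}
\end{equation}
Write $\Z_k=[\S_k,\Q_k]$ and $f_k=f(\Xh_k)$. In AM, $\S_k^\top\Q_k$ is skew-symmetric for all $k\ge1$. If $\F$ is fixed in half-step $k+1$, the change in the other factor therefore lies in $\HH(\F)$. Hence
\begin{equation}
\|\Z_{k+1}-\Z_k\|_F\le\frac{\|\Xh_{k+1}-\Xh_k\|_F}{\sigma_{\min}(\F)},\qquad
f_k-f_{k+1}=\|\Xh_{k+1}-\Xh_k\|_w^2,
\label{eq:move}
\end{equation}
where the equality is Pythagoras' theorem. For skew-symmetric $\Delta$ and a subspace $V$, we will also use
\begin{equation}
\Delta-\P_V^\perp\Delta\P_V^\perp=\B-\B^\top,\qquad\B=\P_V\Delta(\I-\tfrac12\P_V),\qquad\|\B\|_F\le\|\Delta\|_F .
\label{eq:dec}
\end{equation}

With complete data and $\F$ of full column rank, let $\Phi(\F)$ be the unique $\A\in\HH(\F)$ solving the normal equation
\begin{equation}
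\A\F^\top\F-\F\A^\top\F=\X\F .
\label{eq:normal}
\end{equation}
The two half-steps are $\S=\Phi(\Q)$ and $\Q=-\Phi(\S)$. In both cases the estimate is $\Phi(\F)\wedge\F=\X-\P_\F^\perp\X\P_\F^\perp$. The map $\Phi$ is rational in $(\F,\X)$, and $\col[\F,\Phi(\F)]=\col[\F,\X\F]$. Also $\Phi(\alpha\F\mathbf{O})=\alpha^{-1}\Phi(\F)\mathbf{O}$ for orthogonal $\mathbf{O}$ and $\alpha\ne0$. The same equivariance holds for the loss \eqref{eq:f}, so rescaling or rotating the start does not change the estimates.

\section{Proof of Theorem~\ref{thm:full}}
\label{app:full}

In this appendix the data are complete, and $r=2$ until the proof of part (c). Constants may depend on the start, but not on $\eps$ or $k$.

\medskip\noindent{\bf (1) An exact recursion for $\eps=0$.}
Call $\F$ {\em split} if $\F^\top\P_{\Ut}\F$ and $\F^\top\P_{\Ut}^\perp\F$ are invertible and commute. After right multiplication by an orthogonal matrix, such an $\F$ has columns $\q_i=a_i\v_i+b_i\n_i$. Here $\v_1,\v_2,\n_1,\n_2$ are orthonormal, $\v_1\wedge\v_2=\Xt$, and $a_ib_i\ne0$. Put
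\[
\ell_i=a_i^2+b_i^2,\qquad\gamma_i=\frac{\ell_i}{\ell_1+\ell_2},\qquad\tau_i=\left|\frac{b_i}{a_i}\right|,\qquad\alpha=\frac{a_1a_2}{\ell_1+\ell_2}.
\]
The $\tau_i=\tan\theta_i$ are the tangents of the principal angles to $\Ut$. Substitution in \eqref{eq:normal} shows that $\Phi(\F)=[-\q_2',\q_1']$, where
\[
\q_1'=(a_2\v_1-\alpha\q_1)/\ell_2,\qquad\q_2'=(a_1\v_2-\alpha\q_2)/\ell_1 .
\]
So $\Phi(\F)$ is split with the same $\v_i$ and $\n_i$. Its parameters are
\begin{equation}
\tau_1'=\frac{\gamma_1\tau_1}{\gamma_2+\tau_1^2},\qquad
\ell_1'=\frac{\gamma_2^2+\tau_1^2}{\ell_2(1+\tau_1^2)(1+\tau_2^2)},
\label{eq:tau}
\end{equation}
and the same with the indices exchanged. Define the {\em state} of $\F$ by $x=\tau_1^2/\gamma_2^2$, $y=\tau_2^2/\gamma_1^2$ and $\rho=\gamma_2/\gamma_1$. With $h=1+\gamma_2x+\gamma_1y$, formula \eqref{eq:tau} becomes
\begin{equation}
x'=x\left(\frac h{(1+\gamma_2x)(1+y)}\right)^2,\qquad
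y'=y\left(\frac h{(1+\gamma_1y)(1+x)}\right)^2,\qquad
\rho'=\frac{1+y}{\rho(1+x)} .
\label{eq:rec}
\end{equation}
Since $(1+\gamma_2x)(1+y)-h=\gamma_2y(1+x)$, we have
\begin{equation}
\frac1{1+y}\le\sqrt{x'/x}\le1-\frac{\gamma_2y}{1+y},
\label{eq:mono}
\end{equation}
and symmetrically for $y$. Thus $x_k$ and $y_k$ decrease. An alternating sum of a decreasing positive sequence is bounded by its first term, so
\[
|\log\rho_k|\le|\log\rho_0|+\log(1+x_0)+\log(1+y_0).
\]
Hence $\gamma_1,\gamma_2$ are bounded below along the orbit, locally uniformly in the initial state. Call the state {\em balanced} if $x_k\to0$ and $y_k\to0$.

Call $\Z_*=[\S_*,\Q_*]$ a {\em trap} if $\S_*\wedge\Q_*=\Xt$, both factors have rank two, and $\Z_*$ has rank three. An example is \eqref{eq:ex}.

\begin{Lemma}\label{lem:conv}
If $\eps=0$ and $\Q_0$ is split and unbalanced, then $\Z_k$ converges geometrically to a trap with $\col\Z_*=\Ut\oplus\operatorname{span}(\n_i)$ for $i=1$ or $2$.
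\end{Lemma}
\begin{proof}
Say $x_k\to x_\infty>0$. By \eqref{eq:mono}, $y_k\to0$ geometrically. So does $\|\Xt-\Xh_{k+1}\|_F=\sqrt2\sin\theta_1\sin\theta_2\le\sqrt{2y_k}$.

Let $\F_k$ be the factor computed in half-step $k$. Since $\Xh_k\to\Xt$, we have $\|\F_k\|_F\|\F_{k-1}\|_F\ge c$. Since the $\gamma_i$ are bounded below, $\sigma_{\min}(\F_k)\ge c\|\F_k\|_F$. Then \eqref{eq:move} gives
\[
\|\F_{k+1}-\F_{k-1}\|_F\le C(1-c)^k\|\F_{k-1}\|_F.
\]
Both factors therefore converge geometrically to nonzero limits, which have rank two. The limit has no $\n_2$ component because $\tau_2\to0$. It has an $\n_1$ component because $\tau_1^2=\gamma_2^2x\ge c$.
\end{proof}

\noindent{\bf (2) Balanced states are exceptional.}
Put $s=x+y$ and $z=x-y$. For small $x,y$, expanding \eqref{eq:rec} gives
\[
x'=x-2\gamma_2xy+O(xys),\quad y'=y-2\gamma_1xy+O(xys),\quad\gamma_1'=\gamma_2+\gamma_1\gamma_2z+O(s^2).
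\]
Two half-steps therefore give
\begin{equation}
x''=x-2xy+O(xys),\qquad y''=y-2xy+O(xys),\qquad\gamma_1''=\gamma_1+O(s^2).
\label{eq:two}
\end{equation}
These are Taylor expansions of a rational map. They hold uniformly for small complex $x,y$ and $|\gamma_1|\le2$, with $|x|+|y|$ in place of $s$ in the remainders. For positive states with small $s$, we get $|z''-z|\le Cs(y-y'')$. Summing along the orbit shows that, with an absolute constant $C$,
\begin{equation}
|z|\le Cs^2\quad\text{for every balanced state with $s$ sufficiently small.}
\label{eq:bal}
\end{equation}

\begin{Lemma}\label{lem:orth}
A state with $\rho=1$ and $x\ne y$ is unbalanced.
\end{Lemma}
\begin{proof}
Assume $R=x/y>1$ and put $m=(1+x)/(1+y)$, so that $R/m=1+(R-1)/(1+x)$. We claim that the condition $1/R\le\rho\le R/m$, which holds initially, is preserved. By \eqref{eq:rec}, $R'-R$ has the sign of
\[
(1+x)(1+\gamma_1y)-(1+y)(1+\gamma_2x)=\gamma_1x(1+y)-\gamma_2y(1+x).
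\]
This is nonnegative because $\rho\le R/m$. As $R'\ge R$ and $x'\le x$, also $R'/m'\ge R/m$. Therefore $\rho'=1/(\rho m)$ lies in $[1/R,R/m]\subset[1/R',R'/m']$, proving the claim. It follows that $z_k/s_k$ is bounded below, which by \eqref{eq:bal} rules out $s_k\to0$.
\end{proof}

The next lemma is needed for sampled data. Its proof is a Lyapunov--Perron construction of the kind used for degenerate stable manifolds~\cite{McG}. We use the Earle--Hamilton theorem~\cite{EH}: a holomorphic map from the open unit ball of a complex Banach space into a concentric ball of smaller radius has a unique fixed point, and its iterates converge to that point.

\begin{Lemma}\label{lem:ae}
For fixed $b_1=b_2>0$, the state is unbalanced for almost every $(a_1,a_2)\in(0,\infty)^2$.
\end{Lemma}
\begin{proof}
First, the unbalanced states form an open set. Suppose $x_\infty=2\xi>0$, and choose $k$ with $y_k$ tiny. Nearby orbits also have $x_k>\xi$ and $y_k$ tiny. As long as $x_j\ge\xi/2$, the bounds \eqref{eq:mono} make $y_j$ decay at a uniform geometric rate and give $x_{j+1}\ge x_j/(1+y_j)^2$. So $x_j$ never falls to $\xi/2$.

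Next, we show that near each balanced state, the balanced states are the zeros of a real-analytic function. Use the coordinates $\zeta=1/s$, $z$ and $\gamma=\gamma_1$. By \eqref{eq:two}, for large complex $\zeta$, $|z|\le1/|\zeta|$ and $|\gamma|\le2$, the two-step map adds $(1+A,B,E)$ to $(\zeta,z,\gamma)$. Here $A,B,E$ are holomorphic, with
\[
A=O(|\zeta z|^2+|\zeta|^{-1}),\qquad B=O(|\zeta|^{-3}),\qquad E=O(|\zeta|^{-2}).
\]
Fix a large integer $n$. Consider complex sequences $(\xi_j,z_j,\gamma_j)_{j\ge n}$, with $\zeta_j=j+\xi_j$, under the norm
\[
\sup_j\max\{j^{-1/2}|\xi_j|,\ j^{3/2}|z_j|,\ |\gamma_j|/2\}.
\]
For complex parameters $|\xi|<2$ and $|\gamma|<1.1$, map such a sequence to
\[
\Big(\xi+\sum_{n\le i<j}A_i,\quad-\sum_{i\ge j}B_i,\quad\gamma+\sum_{n\le i<j}E_i\Big)_{j\ge n},
\]
where $A_i,B_i,E_i$ are evaluated at $(\zeta_i,z_i,\gamma_i)$. On the unit ball these are $O(i^{-1})$, $O(i^{-3})$ and $O(i^{-2})$. For large $n$, the image thus lies in the ball of radius $2/3$, and there is a unique fixed point. Its coordinate $z_n=H_n(\xi,\gamma)$ is a bounded pointwise limit of holomorphic functions of the parameters, so it is holomorphic. It is real for real parameters.

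The fixed point is an orbit with $s\to0$. Conversely, take a balanced state with $|\zeta-n|<2$. By \eqref{eq:bal}, its orbit has $z_j=O(\zeta_j^{-2})$, and hence $\zeta_{j+1}=\zeta_j+1+O(1/\zeta_j)$. This orbit lies in the unit ball and is a fixed point. So a state with $|\zeta-n|<2$ is balanced exactly when $z=H_n(\zeta-n,\gamma)$. Every balanced orbit enters such a region, and pulling back through finitely many steps of \eqref{eq:rec} gives the required analytic function.

The balanced pairs $(a_1,a_2)$ thus form a closed subset of a connected domain that is locally the zero set of an analytic function. By the identity theorem, this set is null or is the whole domain. For $a_1=2a_2\to\infty$ we have $s\to0$ and $x/y\to4$, so \eqref{eq:bal} excludes the second case.
\end{proof}

\noindent{\bf (3) Leaving a trap is slow.}
We now allow $\eps>0$. The next proof combines a standard path-length argument (see~\cite{AMA}) with the geometry of a trap.

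\begin{Lemma}\label{lem:trap}
Let $\Z_*$ be a trap, $V_*=\col\Z_*$ and $\omega=\|\P_{\Uc}\P_{V_*}\|$. Put $d_k=\|\Z_k-\Z_*\|_F$ and $e_k=\|\Xh_k-\Xt\|_F$. There are $\eta_0,c,C$, depending only on $\Z_*$, such that the following holds for AM. If $\eps\le\eta_0$, $1\le j\le k$, and $d_i\le\eta_0$ for $j\le i<k$, then
\begin{equation}
d_k\le Cd_j+C\eps\sqrt{k-j}\,(\omega+d_k).
\label{eq:slow}
\end{equation}
If also $d_k\le\eta_0$, then
\begin{equation}
\|\Xh_k-\X\|_F\ge\eps\big(\sqrt{2(1-\omega^2)}-Cd_k\big),\qquad e_k\le C(1-c)^{k-j}+C\eps(\omega+d_k).
\label{eq:stuck}
\end{equation}
\end{Lemma}
\begin{proof}
Consider an iterate with $d\le\eta_0$, and drop its index. Then $e\le Cd$. Let $V$ be the span of the top three left singular vectors of $\Z$, so that $\|\P_V-\P_{V_*}\|\le Cd$.

We have $\Xh=\Z\bm{\Omega}\Z^\top$ with $\bm{\Omega}$ a fixed orthogonal matrix. Taking determinants in $\col\Z$ gives $\prod_{i\le4}\sigma_i(\Z)=\sigma_1(\Xh)\sigma_3(\Xh)\le Ce$, and so $\sigma_4(\Z)\le Ce$. Hence $\|\P_V^\perp\Xh\|\le Ce$ and $\|\P_V^\perp\u_i\|\le Ce$ for $i=1,2$. Moreover $\P_V^\perp\Xh\P_V^\perp=0$, since this matrix is skew-symmetric of rank at most one. With $\Delta=\Xt-\Xh$, we obtain
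\begin{equation}
\|\P_V^\perp\Delta\P_V^\perp\|_F=\|\P_V^\perp\u_1\wedge\P_V^\perp\u_2\|_F\le Ce^2 .
\label{eq:quad}
\end{equation}
Since $\|\P_{V_*}^\perp\Xc\P_{V_*}^\perp\|_F^2=2(1-\omega^2)$, it follows that
\[
\|\X-\Xh\|_F\ge\|\P_V^\perp\X\P_V^\perp\|_F\ge\eps\big(\sqrt{2(1-\omega^2)}-Cd\big)-Ce^2.
\]
This gives the first bound in \eqref{eq:stuck} when $e\le3\eps$. When $e>3\eps$, that bound follows from the triangle inequality.

Let $g=f(\Xh)-2\eps^2=e^2+2\eps\langle\Xc,\Delta\rangle$, and let $g^+,g^-$ be its positive and negative parts. By \eqref{eq:quad}, $|\langle\Xc,\Delta\rangle|\le C(\omega+d)e$. Therefore
\begin{equation}
e^2\le2g+C\eps^2(\omega+d)^2,\qquad g^+\le C(d+\eps\omega)^2,\qquad g^-\le C\eps^2(\omega+d)^2 .
\label{eq:g}
\end{equation}
The last bound also holds when $d>\eta_0$, because $g\ge-2\eps^2$.

Next, $g=2\langle\X-\Xh,\Delta\rangle-e^2$. The columns of $\B$ in \eqref{eq:dec} lie in $V$, so $\B=\Z\D^\top$ with $\|\D\|_F\le Ce$. Thus $\Delta-\P_V^\perp\Delta\P_V^\perp$ is a sum of an element of $\TT(\S)$ and an element of $\TT(\Q)$, each of norm at most $Ce$. The residual $\X-\Xh_i$ is orthogonal to one of these spaces, and its projection onto the other is $\Xh_{i+1}-\Xh_i$. Its norm is at most $C\eta_0$. Using \eqref{eq:quad}, for small $\eta_0$ we get
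\[
g_i\le Ce_i\sqrt{g_i-g_{i+1}}-e_i^2/2\le C(g_i-g_{i+1}).
\]
Hence $g_{i+1}^+\le(1-c)g_i^+$. With \eqref{eq:g}, this proves the second bound in \eqref{eq:stuck}.

Finally, $g_i-g_{i+1}\le g_i^++(g_{i+1}^--g_i^-)$. By \eqref{eq:move} and Cauchy--Schwarz,
\[
\|\Z_k-\Z_j\|_F\le C\sum_{i=j}^{k-1}\sqrt{g_i-g_{i+1}}\le C\sqrt{g_j^+}+C\sqrt{(k-j)g_k^-}.
\]
Now \eqref{eq:g} gives \eqref{eq:slow}.
\end{proof}

\noindent{\bf (4) Proof of part (a).}
The start is split, with $\rho=1$ and $x\ne y$. By Lemmas~\ref{lem:conv} and~\ref{lem:orth}, its orbit for $\eps=0$ converges to a trap. We have $\omega<1$, since $\n_i\in\Uc$ would put $\q_i$ in $U$.

Let $C$ be as in Lemma~\ref{lem:trap}. Fix $\eta\le\min\{\eta_0,1\}$ with $C\eta\le\frac12\sqrt{2(1-\omega^2)}$. By continuity in $\eps$, there is a fixed $j$ with $d_j\le\eta/(3C)$ for all small $\eps$. Induction using \eqref{eq:slow} gives $d_k\le\eta$ as long as $C\eps\sqrt{k-j}\le\eta/3$. Now apply \eqref{eq:stuck}. The indices $k<j$ are covered because the error is nonincreasing.

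\medskip\noindent{\bf (5) Proof of part (b).}
In AM-O, $\gamma_1=\gamma_2=1/2$ before every half-step. So \eqref{eq:tau} reads
\begin{equation}
\tau_i'=\frac{\tau_i}{1+2\tau_i^2},\qquad\text{that is,}\qquad(\tau_i')^{-2}=\tau_i^{-2}+4+4\tau_i^2 .
\label{eq:qr}
\end{equation}
Hence $\tau_i^2\sim1/(4k)$, and the relative error is $\sin\theta_1\sin\theta_2\sim1/(4k)$.

\medskip\noindent{\bf (6) Proof of part (c).}
Suppose that $\Q^\top\X\Q=0$ and that $\X\Q$ has rank $r$. By \eqref{eq:normal}, the next factor is $\S=\X\Q(\Q^\top\Q)^{-1}$. Counting dimensions gives $(\col\S)^\perp=\col\Q\oplus\ker\X$, and the bilinear form $\X$ vanishes on this space. So $\P_\S^\perp\X\P_\S^\perp=0$, and the following half-step returns $\X$.

After two half-steps, the re-fit takes place in $V=\col[\S_1,\X\S_1]$ and returns $\P_V\X\P_V$. The determinant of $[\S_1,\X\S_1]^\top\X[\S_1,\X\S_1]$ is a rational function of $\Q_0$. It is nonzero when $\Q_0$ comes from Youla's form of $\X$, and hence for almost every $\Q_0$. Then $\P_V\X\P_V=\S\wedge\Q$ has rank $2r$, and the new factors satisfy $\Q^\top\X\Q=0$ and $\P_V\X\Q=\S$. The previous paragraph gives $\Xh_4=\X$. \hfill$\square$

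\section{Proof of Theorem~\ref{thm:local}}
\label{app:local}

All constants in this appendix are absolute. Consider an estimate $\Xh=\S\wedge\Q$. Put $\Delta=\X-\Xh$, $e=\|\Delta\|_F$ and $V=\col[\S,\Q]$, and assume that $e\le c_1\lambda/K$ for a small constant $c_1$.

\medskip\noindent{\bf (1) Local norm equivalence.}
The estimate has rank $2r$, so $\dim V=2r$ and
\begin{equation}
\|\P_U^\perp\P_V\|=\|\P_V^\perp\P_U\|\le e/\lambda .
\label{eq:angle}
\end{equation}
For $\Xi\in\TT(V)$, this gives $\|\P_U^\perp\Xi\P_U^\perp\|_F\le2(e/\lambda)\|\Xi\|_F$. By \eqref{eq:rip},
\[
\tfrac14\|\Xi\|_F\le\|\Xi\|_w\le3\|\Xi\|_F\qquad\text{on }\TT(V).
\]
The matrix $\Delta_0=\P_V^\perp\Delta\P_V^\perp=\P_V^\perp\X\P_V^\perp$ has $\|\Delta_0\|_F\le e^2/\lambda$, so $\|\Delta_0\|_w\le c_1e$. Thus $\|\Delta\|_w$ is comparable to $e$. For $\Xi$ of rank at most $4r$, we have $|\langle\J,\Xi\rangle|\le2\nu\|\Xi\|_F$. Consequently $g\triangleq f(\Xh)-f(\X)=\|\Delta\|_w^2+2\langle\J,\Delta\rangle$ satisfies
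\begin{equation}
ce^2-C\nu^2\le g\le Ce^2+C\nu^2 .
\label{eq:ge}
\end{equation}

Define $\LL(\Xi)=\langle\Delta,\Xi\rangle_w+\langle\J,\Xi\rangle$, so that $f(\Xh+\Xi)=f(\Xh)-2\LL(\Xi)+\|\Xi\|_w^2$. Each half-step or re-fit adds the minimizer $\Xi$ over a subspace of $\TT(V)$. Then $\|\Xi\|_w^2=\LL(\Xi)$, which gives
\begin{equation}
\|\Xi\|_F\le C(e+\nu).
\label{eq:step}
\end{equation}
Suppose that $e_j+\nu\le c\lambda/K$ with $c$ small compared to $c_1$. If the current error is at most $C(e_j+\nu)$, then \eqref{eq:step} keeps the next error below $c_1\lambda/K$. Since $g$ does not increase, \eqref{eq:ge} then bounds that error by $C(e_j+\nu)$ again. So the estimates above hold at all later times.

\medskip\noindent{\bf (2) Contraction.}
Let $\bm{\Pi}$ be the projector with $\bm{\Pi}\S=\S$ and $\bm{\Pi}\Q=0$ that vanishes on $V^\perp$, and let $\beta=\|\bm{\Pi}\|\ge1$. Split $\B$ in \eqref{eq:dec} as $\bm{\Pi}\B+(\P_V-\bm{\Pi})\B$. This writes $\Delta-\Delta_0$ as a sum of elements of $\TT(\S)$ and $\TT(\Q)$, each of norm at most $4\beta e$.

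Suppose that $\Xh=\Xh_k$ was produced by a half-step and is followed directly by another. Then $\LL$ vanishes on one of these two spaces and equals $\langle\Xh_{k+1}-\Xh_k,\cdot\rangle_w$ on the other. Therefore
\[
ce^2-C\nu e\le\LL(\Delta-\Delta_0)\le C\beta e\sqrt{g_k-g_{k+1}} .
\]
By \eqref{eq:ge}, $g_k-C_1\nu^2\le C\beta^2(g_k-g_{k+1})$ for some constant $C_1$. So this half-step multiplies $(g-C_1\nu^2)^+$ by at most $1-c/\beta^2$.

For AM, use the identity $\bm{\Pi}=\S\Q^\top\Xh^\dagger$, where $\dagger$ denotes the pseudo-inverse. By \eqref{eq:coer}, $\|\S\Q^\top\|_F\le\|\Xh\|_F$. Thus $\beta\le C\sqrt r\kappa$, and \eqref{eq:ge} gives part (a).

For AM-R, the re-factorization leaves $\Q$ orthonormal, $\S^\top\Q=0$ and $\sigma_{\min}(\S)\ge\lambda/2$. By \eqref{eq:coer} and \eqref{eq:step}, the next half-step changes $\S$ by at most $\lambda/8$. The smallest angle between $\col\S$ and $\col\Q$ then has cosine at most $1/3$, so $\beta\le2$. The following half-step contracts by $1-c$, and no step increases $g$. This proves part (b).

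\medskip\noindent{\bf (3) Sharpness.}
Take a unit vector $\u_5\perp U$, and put
\[
\S=-[\u_2,\ \eps\u_4],\qquad\Q=[\u_1+\eps\u_4,\ \u_2+\u_3],\qquad\Q_0=\Q+\phi[0,\ \u_5].
\]
Then $\S\wedge\Q=\X$ and $\S\wedge\Q_0-\X=-\eps\phi\,\u_4\wedge\u_5\in\TT(U)$. Hence $f_1\le8\eps^2\phi^2$.

By \eqref{eq:rip} and \eqref{eq:coer}, the subproblem with fixed factor $\Q$ is positive definite on $\HH(\Q)$, and its solution is $\Phi(\Q)$. As $\phi\downarrow0$, we therefore have
\[
\Xh_1\to\X,\qquad\S_1\to\Phi(\Q)=\tfrac13[\u_3-2\u_2,\ \u_1]+O(\eps).
\]
For small $\phi$, step (1) applies at all times, $e_1\le C\eps\phi$, and the singular values of $\S_1$ and $\Q_0$ lie in $[c,C]$. By \eqref{eq:move}, Cauchy--Schwarz and induction,
\[
\|\Z_k-\Z_1\|_F\le C\sqrt{kf_1}\le\phi/2\qquad\text{for }k\le c\kappa^2 .
\]
Thus $\|\u_5^\top\Q_k\|\ge\phi/2$, and so $\|\P_V\u_5\|\ge c\phi$. Now \eqref{eq:angle} gives $e_k\ge c\eps\phi\ge ce_1$, and $e_1>0$. \hfill$\square$

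\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We first solve a complete-data problem in $\RRR^6$, and then show that it is the limit of the sampled problem.

\medskip\noindent{\bf (1) The limiting problem.}
Let $\u_1,\dots,\u_6$ be orthonormal, let $\U=[\u_1,\dots,\u_4]$, and let $\bm{\Gamma}$ be a standard Gaussian $4\times2$ matrix. Run the algorithms with complete data from
\begin{equation}
\F^\eps=\X\U\bm{\Gamma}+b\,[\u_5,\u_6],\qquad b^2=\frac{1+\eps^2}p\sum_tw_t^2 .
\label{eq:start}
\end{equation}
We have $\F^\eps=\F^0+O(\eps)$. Almost surely $\F^0$ is split, with $b_1=b_2$, and its $a_i$ are, up to sign, the singular values of a Gaussian $2\times2$ matrix. By Lemmas~\ref{lem:conv} and~\ref{lem:ae}, its AM orbit for $\eps=0$ converges geometrically to a trap. This trap has $\omega=0$, because the $\n_i$ lie in $\operatorname{span}(\u_5,\u_6)$. Fix such a $\bm{\Gamma}$. Constants in this step may depend on it.

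The factors on that orbit lie in a compact set of full-rank matrices, near which $\Phi$ is Lipschitz. So for small $\eps>0$, the $j$-th iterate differs from the unperturbed one by at most $C^j\eps$, as long as this quantity is small. Taking $j$ to be a small multiple of $\log\kappa$ gives $d_j\le\eps^{2\alpha}$ for some $\alpha>0$.

By \eqref{eq:slow} with $\omega=0$, the distance $d$ grows by at most a constant factor in any $\lfloor c\kappa^2\rfloor$ consecutive half-steps. Hence $d_k\le\eps^\alpha$ for $j\le k\le c\kappa^2\log\kappa$. By \eqref{eq:stuck} and monotonicity of the error, for small $c$ and large $\kappa$,
\[
\|\Xh_k-\X\|_F\ge1.2\,\eps\quad(k\le c\kappa^2\log\kappa),\qquad
e_k\le\tfrac12\eps^{1+c}\quad(c^{-1}\log\kappa\le k\le c\kappa^2\log\kappa).
\]

Now consider AM-O. For orthonormal $\F$, equation \eqref{eq:normal} gives $\Phi(\F)=(\I-\frac12\P_\F)\X\F$, and $\|\Xc\F\|\le\max_i\tau_i$. By \eqref{eq:tau}, the unperturbed $\Phi(\F)$ is well conditioned while the $\tau_i$ are bounded. Each half-step therefore follows \eqref{eq:qr} up to an error of $C\eps\max_i\tau_i$.

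The map in \eqref{eq:qr} is $1$-Lipschitz, and its orbits are of exact order $k^{-1/2}$. The deviation $\delta_k$ from the unperturbed tangents thus satisfies
\[
\delta_1\le C\eps,\qquad\delta_{k+1}\le\delta_k+C\eps(k^{-1/2}+\delta_k).
\]
For $k\le c\kappa$, this gives $\delta_k\le C\eps\sqrt k$ and hence $\tau_i\ge c/\sqrt k$. After decreasing $c$, the error is at least $\sqrt2(\sin\theta_1\sin\theta_2-\eps)\ge2\eps$ in this range.

These conclusions hold for almost every $\bm{\Gamma}$. So there are deterministic $c,\kappa_0$ for which they hold, for all $\kappa\ge\kappa_0$, with probability at least $1-\delta/2$. Now fix $\kappa\ge\kappa_0$. Almost surely, the form $\X$ is also nondegenerate on the four-dimensional space $\bar V=\col[\F^\eps,\X\F^\eps]$. Indeed, the relevant determinant depends only on $\P_U\F^\eps=\X\U\bm{\Gamma}$, and it is a nonzero polynomial as in Appendix~\ref{app:full}(6).

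Restrict $\bm{\Gamma}$ to a compact set of probability at least $1-2\delta/3$ on which all of this holds. On that set, the finitely many factors considered above have singular values bounded above and below, and the nondegeneracy is uniform.

\medskip\noindent{\bf (2) Concentration.}
From now on, $\Ot(\cdot)$ hides powers of $\log N$ and constants depending on the fixed parameters. The symbol $\chi$ denotes any quantity of norm $\Ot(N^{-1/2})$.

Let $n_{ij}^t$ count the readings of entry $(i,j)$ at time $t$, and put $W_{ij}=\frac1{2p}\sum_tw_t(n_{ij}^t+n_{ji}^t)$. For skew-symmetric matrices, $\langle\Delta,\Delta'\rangle_w=\langle\W\circ\Delta,\Delta'\rangle$. Let $\D=(\W-\one\one^\top)\circ\X$. With probability tending to one, uniformly in the indices,
\begin{equation}
\begin{gathered}
\max_{i,j}W_{ij}=\Ot(1),\qquad\|\W-\one\one^\top\|=\Ot(\sqrt N),\\
\U^\top\operatorname{diag}(\W_{i:})\U=\I+\chi,\qquad\|\D_{j:}\|_2^2=\frac{b^2}N(1+\chi).
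\end{gathered}
\label{eq:conc}
\end{equation}
To see this, first replace the counts by independent Poisson variables of mean $M/N^2$. The entries $W_{ij}$ with $i\le j$ are then independent, with mean $1$ and off-diagonal variance $\sum_tw_t^2/(2p)$, up to errors $O(N^{-2})$. Also $|X_{ij}|\le C/N$ and $\|\X_{j:}\|_2^2=2(1+\eps^2)/N$. Truncation at a power of $\log N$ and the scalar and matrix Bernstein inequalities~\cite{Ver} give \eqref{eq:conc} with failure probability at most $N^{-T-1}$. The actual counts arise by conditioning on the $T$ totals being $M$, an event of probability at least $(c/N)^T$.

Since the entries of $\U$ are $O(N^{-1/2})$, \eqref{eq:conc} gives $\|\D\|=\chi$. Since $\u_1$ is constant, it also gives $N^{-1}\sum_jW_{ij}=1+\chi$.

Write $\G=\Q_0$ and $\bm{\Gamma}=\U^\top\G$, and define
\[
\B_0=\G/\sqrt N,\qquad\B_1=[\U,\ \D\G/b].
\]
Condition on $\W$. With probability tending to one, both matrices $\B\in\{\B_0,\B_1\}$ satisfy
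\begin{equation}
\max_i\|\B_{i:}\|_2=\chi,\qquad\B^\top\B=\I+\chi,\qquad\B^\top\operatorname{diag}(\W_{i:})\B=\I+\chi\ \text{ for all }i .
\label{eq:reg}
\end{equation}
Indeed, the random entries here are linear or quadratic forms in $\G$, whose means have the stated values by \eqref{eq:conc}. Their coefficient arrays have Frobenius norm $\chi$. For example, $\|\D^\top\operatorname{diag}(\W_{i:})\D\|_F\le\Ot(1)\|\D\|\|\D\|_F=\chi$. Gaussian tails and the Hanson--Wright inequality~\cite{Ver} finish the argument. In the same way, $\G^\top(\W\circ\X)\G=\Ot(1)$.

For either $\B$, we deduce that
\begin{equation}
|\langle\Delta,\Delta'\rangle_w-\langle\Delta,\Delta'\rangle|\le\chi\|\Delta\|_F\|\Delta'\|_F\qquad\text{on }\TT(\B).
\label{eq:iso}
\end{equation}
Write $\Delta=\A\wedge\B$ and $\Delta'=\A'\wedge\B$ with $\A,\A'\in\HH(\B)$. The difference in \eqref{eq:iso} equals
\[
2\sum_{i,j}(W_{ij}-1)\langle\A_{i:},\B_{j:}\rangle\langle\A'_{i:},\B_{j:}\rangle
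-2\sum_{l,m}(\A_{:l}\circ\B_{:m})^\top(\W-\one\one^\top)(\B_{:l}\circ\A'_{:m}).
\]
The first sum is at most $\chi\|\A\|_F\|\A'\|_F$ in absolute value by \eqref{eq:reg}. So is the second, by $\|\W-\one\one^\top\|=\Ot(\sqrt N)$ and the row bound in \eqref{eq:reg}, as in~\cite{BJ}. Now \eqref{eq:coer} gives \eqref{eq:iso}.

\medskip\noindent{\bf (3) Proof of parts (a) and (b).}
After rescaling, or after orthonormalization in AM-O, we may take the start to be $\F=\B_0(\I+\chi)$. The first half-step solves
\[
\langle\S_1\wedge\F,\A\wedge\F\rangle_w=2\langle(\W\circ\X)\F,\A\rangle\qquad\text{for all }\A\in\HH(\F).
\]
The matrix $\bar\S=\sqrt N(\W\circ\X)\F$ lies in $\HH(\F)$, has norm $\Ot(1)$, and satisfies $\bar\S^\top\F=\chi$. Since $\F^\top\F=\I+\chi$, the bound \eqref{eq:iso} shows that $\bar\S/\sqrt N$ solves this equation up to a residual $\chi/\sqrt N$. By \eqref{eq:coer},
\[
\sqrt N\,\S_1=\X\U\bm{\Gamma}+\D\G+\chi .
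\]
In particular, $\Xh_1=\chi$. Apply Gram--Schmidt to $\B_1$ to obtain $\u_1,\dots,\u_6$. Then the last display reads $\sqrt N\,\S_1=\F^\eps+\chi$, with $\F^\eps$ as in \eqref{eq:start}.

Now suppose that the fixed factor is $\F=\bar\F+\chi$, where $\bar\F$ has columns in $\col\B_1$ and singular values bounded above and below. We have $\X\in\TT(\B_1)$, and $\|\cdot\|_w\le\Ot(1)\|\cdot\|_F$. By \eqref{eq:iso}, the sampled and complete-data normal equations on $\HH(\F)$ therefore differ by $\chi$ in both their operators and their right-hand sides. The complete-data operator is uniformly positive definite by \eqref{eq:coer}. So the sampled solution is $\Phi(\F)+\chi=\Phi(\bar\F)+\chi$, and $\Phi(\bar\F)$ again has columns in $\col\B_1$.

Orthonormalization preserves this closeness. The number of half-steps under consideration does not depend on $N$. By induction, $\Xh_{k+1}$ is within $\chi$ of the $k$-th estimate in the limiting problem. Step (1) now gives parts (a) and (b) for large $N$, after decreasing $c$.

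\medskip\noindent{\bf (4) Proof of part (c).}
After two half-steps, the projector onto $\col[\S_2,\Q_2]$ is $\P_{\bar V}+\chi$. The same comparison of normal equations shows that the re-fit returns $\P_{\bar V}\X\P_{\bar V}+\chi$. Its orthonormal factor is therefore $[\q_1,\q_2]+\chi$, with $\q_1,\q_2\in\bar V$ and $\q_1^\top\X\q_2=\chi$.

The vector $\P_{\bar V}\X\q_1$ has norm bounded below. Removing the component of $\q_2$ along it changes $\q_2$ by $\chi$ and makes $\q_1^\top\X\q_2=0$. By Appendix~\ref{app:full}(6), two complete-data half-steps from this factor return $\X$. Step (3) then gives $\|\Xh_4-\X\|_F=\chi$.

Finally, \eqref{eq:rip} holds with $K=\Ot(1)$ by \eqref{eq:conc} and \eqref{eq:iso}, and $\nu=0$. For large $N$, Theorem~\ref{thm:local}(b) applies with $j=4$ and proves part (c). \hfill$\square$

\end{document}
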